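\documentclass{article}

\usepackage{amsmath,amsthm,amssymb}
\usepackage{float}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\ISE}{\operatorname{ISE}}
\newcommand{\Rea}{\operatorname{Re}}
\newcommand{\F}{\mathcal F}
\newcommand{\ii}{\mathrm i}
\newcommand{\one}{\mathbb I}

\begin{document}

\title{The effective bandwidth of averaged kernel estimators}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We determine what the average density estimator of Chernova, Lavancier and Rochet becomes when the number $k$ of bandwidths grows. For the Gaussian kernel, it behaves like a single estimator with a compactly supported quadratic kernel and bandwidth $2(h_1^2+\dots+h_k^2)^{1/2}$, however the data-driven bandwidths $h_i$ are arranged, provided none dominates the sum. For a smooth density and bandwidths of order $n^{-1/5}$, it is asymptotically as efficient as the oracle if and only if $k=o(n^{8/45})$, and it attains the rate $n^{-8/9}$ at this threshold.
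\end{abstract}

\section{Introduction}

A linear combination of kernel density estimators is again a kernel estimator. When the weights are optimized, the kernel and the bandwidth of the combination are no longer chosen by the statistician, and it is natural to ask what they are.

Combining bandwidths to cancel bias terms goes back to \cite{SS77}, see also \cite{WS90,JF93}. Weights aimed at the quadratic error are studied in \cite{KSZ11}, and in \cite{RT07}, where $k$ estimators built on a separate sample are aggregated at a cost of order $k/n$. Following \cite{LR16}, Chernova, Lavancier and Rochet \cite{CLR} avoid splitting the sample by minimizing the usual asymptotic approximation of the error. They prove that their estimator is as efficient as the best combination, the oracle, for a fixed number of bandwidths close to deterministic sequences of order $n^{-1/5}$. They also state that $k$ may grow logarithmically, and report that performance deteriorates for large $k$, which they attribute to a nearly singular Gram matrix. We know of no analysis of this estimator with a growing number of bandwidths.

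This article gives such an analysis for the kernels proportional to $\exp(-|x|^p/p)$, which include the Gaussian kernel used in the simulations of \cite{CLR}. The main finding is that the bandwidths add up: the average estimator smooths over a window of half-width $H=(2p\sum_i h_i^p)^{1/p}$, which can be far larger than every $h_i$. In Section~\ref{sec:facts} we show that the initial kernels asymptotically span the even functions supported on $[-H,H]$, and nothing more. In Section~\ref{sec:av} we deduce the limiting kernel of the average estimator, an equivalent of its error, and a necessary and sufficient condition for oracle efficiency. These depend on the bandwidths only through $H$, and the conditioning of the Gram matrix plays no role. An exact computation in Section~\ref{sec:num} shows that the limit can be accurate with only three or four bandwidths.

\section{Some facts on linear combinations of kernels}\label{sec:facts}

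We write $\|\cdot\|$ for the norm of $L^2(\mathbb R)$ and, for a function $L$,
$$ L_h=h^{-1}L(\cdot/h),\qquad m_j(L)=\int x^jL(x)dx,\qquad \F L(t)=\int e^{\ii tx}L(x)dx .$$
The observations $X_1,\dots,X_n$ are independent with density $f$ and characteristic function $\phi=\F f$, and $\hat f_h=n^{-1}\sum_jK_h(\cdot-X_j)$. Throughout, $K$ is the density
\begin{equation}\tag{\textbf{H}$_K$}\label{HK}
K(x)=c_p\exp(-|x|^p/p)\quad\text{for a fixed } p\ge1,
\end{equation}
and, as in \cite{CLR}, $f$ is of class $C^2$ with
\begin{equation}\tag{\textbf{H}$_f$}\label{Hf}
f,\ f',\ f''\in L^2(\mathbb R)\cap L^\infty(\mathbb R).
\end{equation}
We set $\gamma=\|f''\|^2$. Positive constants $c,C$ may depend on $p$ and $f$, but never on $n$, $k$ or the bandwidths.

Given distinct bandwidths $h_1,\dots,h_k$, define
\begin{equation}\label{eq:H}
H=\Big(2p\sum_{i=1}^kh_i^p\Big)^{1/p},\qquad a_i=p\Big(\frac{h_i}H\Big)^p,\qquad \beta=\max_ia_i .
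\end{equation}
Thus $\sum_ia_i=1/2$, and $\beta\to0$ means that no bandwidth dominates the sum. The combination $\hat f_\lambda=\sum_i\lambda_i\hat f_{h_i}$ is the estimator with bandwidth $H$ and kernel $L=\sum_i\lambda_iK_{h_i/H}$. This kernel ranges over
$$ V=\{x\mapsto g(|x|^p):g\in E\},\qquad E=\operatorname{span}\{v\mapsto e^{-v/a_i}:1\le i\le k\},$$
and the weights sum to one when $L$ belongs to $V_1=\{L\in V:m_0(L)=1\}$.

We start with two inequalities in $E$, where $\|\cdot\|_+$ is the norm of $L^2(0,\infty)$. The second is a crude form of the Markov inequality for M\"untz polynomials in \cite{BEZ94}.

\begin{lemma}\label{lem:exp}
Let $\sigma=\beta^{-2/3}>1$. For all $g\in E$,
$$\int_0^\infty e^{2\sigma(v-1)}g(v)^2dv\le e^6\|g\|_+^2\qquad\text{and}\qquad\|g'\|_+\le2\|g\|_+\sum_ia_i^{-1}.$$
\end{lemma}

\begin{proof}
The Laplace transforms of the elements of $E$ are the fractions $P/Q$, where $Q(s)=\prod_i(1+a_is)$ and $P$ is a real polynomial of degree less than $k$. If $g$ has transform $P/Q$, let $\tilde g\in E$ have transform $P(-s)/Q(s)$. Then $\|\tilde g\|_+=\|g\|_+$ by Plancherel's identity. We have $\sigma\beta<1$, and on the line $\Rea s=-\sigma$,
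$$\Big|\frac{Q(-s)}{Q(s)}\Big|\le\prod_i\frac{1+\sigma a_i}{1-\sigma a_i}\le\exp\Big(\frac\sigma{1-\sigma^2\beta^2}\Big)=\exp\Big(\sigma+\frac1{1-\beta^{2/3}}\Big)\le e^{\sigma+3},$$
because $\log\frac{1+y}{1-y}\le\frac{2y}{1-y^2}$ on $[0,1)$ and $\beta\le1/2$. Plancherel's identity on the lines $\Rea s=\pm\sigma$ gives $\int e^{2\sigma v}g^2\le e^{2\sigma+6}\int e^{-2\sigma v}\tilde g^2\le e^{2\sigma+6}\|g\|_+^2$.

For the second inequality, orthonormalize the exponentials by the Gram--Schmidt process. In this basis, the matrix $M$ of $g\mapsto g'$ is triangular with diagonal $(-1/a_i)$. Integration by parts shows that $M+M^\top=-ww^\top$, where $w$ lists the values of the basis at $0$. The Frobenius norm of $M$ is therefore at most that of $ww^\top$, which equals $w^\top w=2\sum_ia_i^{-1}$.
\end{proof}

The next proposition identifies $V$ in the limit with the even part of $L^2(-1,1)$. Its proof uses the approximation of $e^{-s}$ by Blaschke products, a device familiar in the theory of delay systems \cite{MP99}.

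\begin{proposition}\label{prop:span}
(i) For all bandwidths and all $L\in V$,
$$\int_{|x|>1}x^6|L|\le C\beta^{1/3}\|L\|,\qquad\|xL\|\le C\|L\|,\qquad\|L'\|\le C\|L\|\sum_ia_i^{-1}.$$
(ii) If $F\in L^2(\mathbb R)$ is even and vanishes outside $[-1,1]$, then $\inf_{L\in V}\|L-F\|\to0$ as $\beta\to0$.
\end{proposition}

\begin{proof}
(i) Let $L(x)=g(|x|^p)$, so that $\|L\|^2=\frac2p\int g^2v^{1/p-1}dv$. Lemma~\ref{lem:exp} gives $\int_5^\infty g^2\le e^{-2}\|g\|_+^2$, whence $\|g\|_+^2\le2\int_0^5g^2\le5p\|L\|^2$. Consequently,
$$\int_{|x|>1}e^{2\sigma(|x|-1)}L^2\le\frac2p\int_1^\infty e^{2\sigma(v-1)}g^2\le C\|L\|^2 .$$
The second bound follows. So does the first, by the Cauchy--Schwarz inequality and $\int_1^\infty x^{12}e^{-2\sigma(x-1)}dx\le C/\sigma$. The first inequality of the lemma, applied to $g'\in E$, gives $\|L'\|^2=2p\int g'^2v^{1-1/p}dv\le C\|g'\|_+^2$, and its second inequality yields the third bound.

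(ii) By density, we may take $F(x)=u(|x|^p)$ with $u$ smooth and compactly supported in $(0,1)$. Let $g_1$ be the orthogonal projection of $u'$ on $E$ and $w=u'-g_1$. The Laplace transform of $w$ lies in the Hardy space of the right half-plane and vanishes at each $1/a_i$. It thus factors as $\Theta W$, where $\Theta(s)=Q(-s)/Q(s)$ and $W$ is the transform of a function on $(0,\infty)$ of norm $\|w\|_+$. Let $U$ be the transform of $u'$. Since $e^{\ii t}U(\ii t)$ is the transform of a function supported in $(-1,0)$, it is orthogonal to $W(\ii t)$, and
$$2\pi\|w\|_+^2=2\pi\int u'w=\int\big(\overline{\Theta(\ii t)}-e^{\ii t}\big)U(\ii t)\overline{W(\ii t)}\,dt .$$
Now $\overline{\Theta(\ii t)}=\exp(2\ii\sum_i\arctan(a_it))\to e^{\ii t}$ as $\beta\to0$. By the Cauchy--Schwarz inequality and dominated convergence, $\|w\|_+\to0$.

The function $g(v)=-\int_v^\infty g_1$ belongs to $E$, and $g(v)-u(v)=\int_v^\infty w$. For $v\ge1$ we have $w=-g_1$, so Lemma~\ref{lem:exp} bounds the modulus of this integral by $e^3\|u'\|_+\sigma^{-1/2}e^{-\sigma(v-1)}$. For $v<1$, it differs from its value at $1$ by at most $\|w\|_+$. Hence $\sup_ve^v|g(v)-u(v)|\to0$, and $g(|x|^p)\to F$ in $L^2(\mathbb R)$.
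\end{proof}

We record two consequences. First, with $N(L)=\int(1+x^4)|L|$, we have for $L\in V$ and $F$ as in (ii)
\begin{equation}\label{eq:N}
N(L)\le C\|L\|,\qquad N(L-F)\le C\|L-F\|+C\beta^{1/3}\|L\| .
\end{equation}
Second, for $j=0,2,4$, let $q_j\in V$ satisfy $m_j(L)=\langle q_j,L\rangle$ for all $L\in V$. By (i), $q_j$ is within $C\beta^{1/3}$ of the projection of $x^j\one_{[-1,1]}$ on $V$. By (ii),
\begin{equation}\label{eq:q}
q_j\to x^j\one_{[-1,1]}\quad\text{in $L^2(\mathbb R)$ as }\beta\to0 .
\end{equation}
In particular, the Gram matrix $\Gamma$ of $(q_0,q_2,q_4)$ has an invertible limit. Adding a vanishing combination of the $q_j$, we may therefore require the approximations in (ii) to have the same moments $m_0,m_2,m_4$ as $F$.

We turn to the estimator with bandwidth $H$ and an even kernel $L$ such that $m_0(L)=1$. Denote its integrated square error by $\ISE(L)$, and put
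$$b(L)=\|L_H*f-f\|,\qquad R(L)=\frac{\|L\|^2}{nH}+b(L)^2 .$$
The regularity of $f$ will enter through the fourth-order modulus of smoothness
$$\omega(\delta)=\Big(\frac1{2\pi}\int\min(1,\delta^8t^8)|\phi(t)|^2dt\Big)^{1/2}.$$
This function is non-decreasing and $\omega(\delta)\ge\omega(1)\min(1,\delta^4)$. As $\delta\to0$, dominated convergence gives $\omega(\delta)=o(\delta^2)$, and $\omega(\delta)\sim\delta^4\|f^{(4)}\|$ if $f^{(4)}\in L^2$.

Taylor's formula for $|u|\le1$ and a direct bound for $|u|>1$ show that any even $L$ satisfies
$$\big|\F L(u)-m_0(L)+\tfrac12m_2(L)\min(1,u^2)\big|\le3N(L)\min(1,u^4).$$
For even kernels $L,F$ of integral one, Plancherel's identity then yields
\begin{align}
\big|b(L)-\tfrac12\gamma_H^{1/2}H^2|m_2(L)|\big|&\le3N(L)\,\omega(H),\label{eq:b1}\\
|b(L)-b(F)|&\le\tfrac12\gamma^{1/2}H^2|m_2(L-F)|+3N(L-F)\,\omega(H),\label{eq:b2}
\end{align}
where $\gamma_H=\frac1{2\pi}\int\min(t^4,H^{-4})|\phi|^2$ tends to $\gamma$ as $H\to0$.

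From now on, $k$ and the $h_i$ may depend on the data in any way. We only ask that for some $r>0$, with probability tending to one,
\begin{equation}\tag{\textbf{H}$_h$}\label{Hh}
k\le n^r\quad\text{and}\quad n^{-r}\le h_i\le n^r\ \text{ for all }i.
\end{equation}

\begin{proposition}\label{prop:ise}
Under \eqref{HK}, \eqref{Hf} and \eqref{Hh},
$$\varepsilon_n:=\sup_{L\in V_1}\frac{|\ISE(L)-R(L)|}{R(L)+\|L\|^2\omega(H)^2}=o_p(1).$$
\end{proposition}

\begin{proof}
Fix $\eta\in(0,1)$. The constants below do not depend on $\eta$, and $n$ is large. Let $Z(t)=n^{-1}\sum_je^{\ii tX_j}-\phi(t)$, $\ell=\log^2n$ and $r'=3r+2rp$. Call blocks the intervals $[m\ell,(m+1)\ell)$, $m\in\mathbb Z$, that meet $[-n^{r'+1},n^{r'+1}]$, and let $J$ be their union.

\emph{Step 1.} We show that, with probability tending to one, every block $I$ satisfies
\begin{equation}\label{eq:blocks}
\Big|\frac n\ell\int_I|Z|^2-1\Big|\le\eta,\qquad\Big|\Rea\int_IZ\bar\phi\Big|\le\eta\sqrt{\ell/n}\,\|\phi\one_I\| .
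\end{equation}
We use Talagrand's inequality in the form of \cite{KR05}. Let $S$ be the supremum of $\sum_j\xi(X_j)$ over a countable class of centered functions $\xi$, bounded by $U$ and with variances at most $\varsigma^2$. With $v=n\varsigma^2+2U\,\mathbb ES$, one has $\operatorname{Var}S\le v$ and
$$\mathbb P(|S-\mathbb ES|\ge x)\le2\exp\big(-x^2/(2v+3Ux)\big).$$
Take $\xi(y)=\Rea\int_I(e^{\ii ty}-\phi(t))\bar g(t)dt$, with $g$ in a countable dense subset of the unit ball of $L^2(I)$. Then $S=n\|Z\one_I\|$, and we may take $U=2\sqrt\ell$ and, by Plancherel's identity, $\varsigma^2=2\pi\|f\|_\infty$. Since $\mathbb ES^2=n\ell-n\|\phi\one_I\|^2$, we get $v=O(n)$ and $(\mathbb ES)^2=n\ell+O(n)$. The choice $x=\eta\sqrt{n\ell}/4$ shows that the first bound in \eqref{eq:blocks} fails with probability at most $2e^{-c\eta^2\ell}$. The single function $g=\phi\one_I/\|\phi\one_I\|$ gives the same estimate for the second bound, which is trivial if $\phi\one_I=0$. As there are polynomially many blocks, the claim follows.

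\emph{Step 2.} The rest of the proof is deterministic, given \eqref{eq:blocks} and \eqref{Hh}. For $L\in V_1$, let $\psi(t)=\F L(Ht)$, which is real, and
$$\nu=\|\psi\|/\sqrt n,\qquad d=\|(\psi-1)\phi\|,\qquad w=\|L\|\,\omega(H).$$
Then $2\pi\ISE(L)=\|\psi Z+(\psi-1)\phi\|^2$ and $2\pi R(L)=\nu^2+d^2$. It suffices to prove
\begin{equation}\label{eq:goal}
\big|\|\psi Z\|^2-\nu^2\big|+\Big|\Rea\int\psi(\psi-1)Z\bar\phi\Big|\le C\eta^{1/10}(\nu^2+d^2+w^2).
\end{equation}
We have $\|\psi\|^2=2\pi\|L\|^2/H$ and $H^{-1}\sum_ia_i^{-1}\le2n^{r'}$. Proposition~\ref{prop:span}(i) thus gives
$$1\le\|\psi\|_\infty\le C\|L\|,\quad\|\psi'\|_\infty\le CH\|L\|,\quad\|\psi'\|\le CH\|\psi\|,\quad\|t\psi\|\le Cn^{r'}\|\psi\| .$$
The last bound and $|Z|\le2$ imply $\|\psi\one_{J^c}\|\le C\|\psi\|/n$ and $\|\psi Z\one_{J^c}\|\le\eta\nu$.

Suppose first that $H>(\log n)^{-3}$. Summing $\ell\sup_I\psi^2\le\int_I\psi^2+2\ell\int_I|\psi\psi'|$ over the blocks, we obtain
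$$\|\psi Z\|^2+\nu^2\le C(1+\ell H)\nu^2\le C\|L\|^2n^{-1}\log^3n .$$
This is at most $\eta^2w^2$, because $\omega(H)\ge c(\log n)^{-12}$, and \eqref{eq:goal} follows.

\emph{Step 3.} Suppose now that $H\le(\log n)^{-3}$, so that $\ell H\le\eta$. Let $\psi_0$ equal the mean of $\psi$ on each block, and $0$ outside $J$. From $\sup_I|\psi-\psi_0|^2\le\ell\int_I\psi'^2$ and \eqref{eq:blocks},
$$\|\psi-\psi_0\|\le C\eta\|\psi\|,\qquad\|(\psi-\psi_0)Z\|\le C\eta\nu,\qquad\big|\|\psi_0Z\|^2-\nu^2\big|\le C\eta\nu^2 .$$
This settles the first term of \eqref{eq:goal}. In the second, it allows us to replace $\psi(\psi-1)$ by $\psi_0(\psi-1)$ at a cost of $C\eta\nu d$.

Let $\delta=\eta^{1/5}$, and let $T$ be a multiple of $\ell$ in $[\delta/H,2\delta/H]$. Since
$$\|\psi_0Z\one_{|t|\le T}\|^2\le4T\|\psi\|_\infty^2/n\le C\delta\nu^2,$$
the range $|t|\le T$ contributes at most $C\delta^{1/2}\nu d$. On the range $|t|>T$, we have $\|\phi\one_{|t|>T}\|\le C\delta^{-4}\omega(H)$, and we write $\psi-1=(\psi_0-1)+(\psi-\psi_0)$. By the second bound in \eqref{eq:blocks} and the Cauchy--Schwarz inequality over the blocks, the first part contributes at most
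$$\eta\,\|\psi_0-1\|_\infty\,n^{-1/2}\|\psi_0\|\,\|\phi\one_{|t|>T}\|\le C\eta\delta^{-4}\nu w=C\delta\nu w .$$
The second part obeys the same bound, because $|\psi-\psi_0|\le C\eta\|L\|$ on $J$ and $\|\psi_0Z\|\le C\nu$. This proves \eqref{eq:goal}.
\end{proof}

For one kernel, the equivalence of the integrated square error with its mean is classical \cite{Hal82,MH86}, and frequency blocks are a standard tool in adaptive estimation, see \cite{Rig06}. What we need here is uniformity over all weights, however large, since those of the oracle are random and unbounded.

\section{The average of many estimators}\label{sec:av}

Let $A_{ij}=n^{-1}\int K_{h_i}K_{h_j}$ and $B_{ij}=\frac14m_2(K)^2h_i^2h_j^2$.\footnote{The factor $(h_ih_j)^{-1}$ contained in $A_{ij}$ is missing from the formula printed in \cite{CLR}, but it is required by the expansion of the error used there.} Given an estimator $\hat\gamma\ge0$ of $\gamma$, the average estimator $\hat f_{AV}$ of \cite{CLR} uses the weights that sum to one and minimize $\lambda^\top(A+\hat\gamma B)\lambda$. Its kernel $L^{AV}$ is thus the unique minimizer over $V_1$ of
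$$\widehat R(L)=\lambda^\top(A+\hat\gamma B)\lambda=\frac{\|L\|^2+\kappa\,m_2(L)^2}{nH},\qquad\kappa=\frac{\hat\gamma nH^5}4 .$$
The oracle $\hat f^*$ minimizes $\ISE(L)$ over $V_1$. In the whole section we assume \eqref{HK}, \eqref{Hf}, \eqref{Hh} and $\hat\gamma-\gamma=o_p(1)$.

Every subsequence has a further subsequence along which $\varepsilon_n$, $\hat\gamma-\gamma$ and any other quantity assumed to be $o_p(1)$ tend to zero almost surely. In the proofs, we may therefore fix an outcome and work with ordinary limits.

The accuracy of the criterion $\widehat R$ is governed by
$$\rho=nH\omega(H)^2 .$$
Indeed, $\|L\|^2\omega(H)^2\le\rho R(L)$. By \eqref{eq:N} and \eqref{eq:b1}, the square root of $\widehat R(L)$, with $\gamma_H$ in place of $\hat\gamma$, differs from $R(L)^{1/2}$ by at most $C(\rho R(L))^{1/2}$. Moreover $\rho\to0$ forces $H\to0$, hence $\gamma_H\to\gamma$. Together with Proposition~\ref{prop:ise}, this shows that
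\begin{equation}\label{eq:equiv}
\text{if }\rho\to0,\text{ then }\ \ISE(L)\sim R(L)\sim\widehat R(L)\ \text{ uniformly over }V_1 .
\end{equation}

The possible limits of $L^{AV}$ are the kernels
$$G^\theta(x)=\Big(\frac12-\frac{5\theta}8(3x^2-1)\Big)\one_{[-1,1]}(x),\qquad0\le\theta\le1 .$$
This is the uniform kernel for $\theta=0$ and the Epanechnikov kernel for $\theta=2/5$. For $\theta=1$ it is the minimum variance kernel of order four \cite{GMM85}, which we denote by $G=\frac38(3-5x^2)\one_{[-1,1]}$.

\begin{theorem}\label{th:shape}
Assume $\beta=o_p(1)$ and let $\theta=2\gamma nH^5/(45+2\gamma nH^5)$. Then $\|L^{AV}-G^\theta\|=o_p(1)$ and
$$\ISE(\hat f_{AV})=\Big(\frac{4+5\theta}{8nH}+\|G_H*f-f\|^2\Big)\big(1+o_p(1)\big).$$
Moreover, $c\,\omega(H)\le\|G_H*f-f\|\le C\omega(H)$.
\end{theorem}

\begin{proof}
Integration gives
$$1-\F G(u)=1+\frac{3\sin u}{2u}+\frac{15\cos u}{2u^2}-\frac{15\sin u}{2u^3}=\sum_{j\ge2}\frac{(-1)^j\,3(j-1)\,u^{2j}}{(2j+3)(2j+1)!}.$$
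For $|u|\ge4$, the first expression is within $123/128$ of $1$. For $|u|\le4$, the series alternates, starts with $u^4/280$, and the ratio of consecutive terms is at most $16/27$ in modulus. Therefore
\begin{equation}\label{eq:G}
c\min(1,u^4)\le1-\F G(u)\le C\min(1,u^4),
\end{equation}
which proves the last assertion.

Projection on the span of $q_0$ and $q_2$ preserves $m_0$ and $m_2$ and reduces the norm, so $L^{AV}$ lies in this span. Put $\mu=\langle q_0,q_2\rangle/\|q_0\|^2$ and $q=q_2-\mu q_0$. By \eqref{eq:q}, $\|q_0\|^2\to2$, $\mu\to1/3$ and $\|q\|^2\to8/45$. The elements of $V_1$ in the span are
$$L=\frac{q_0}{\|q_0\|^2}-\vartheta\mu\frac q{\|q\|^2},\qquad\vartheta\in\mathbb R,$$
and they satisfy $m_2(L)=\mu(1-\vartheta)$ and $\|L\|^2=\|q_0\|^{-2}+\vartheta^2\mu^2\|q\|^{-2}$. The minimum of $\widehat R$ is attained at $\vartheta=\kappa\|q\|^2/(1+\kappa\|q\|^2)=\theta+o(1)$. Hence
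$$\|L^{AV}-G^\theta\|\to0,\qquad|m_2(L^{AV})|\le\frac C{1+\kappa},\qquad nH\widehat R(L^{AV})=\frac12+\frac{5\theta}8+o(1).$$

To evaluate the error, we may pass to a subsequence along which $nH^5$ is bounded or tends to infinity. In the first case $\rho\to0$, since $\omega(H)=o(H^2)$. Then $b(G)^2=o(1/(nH))$, and \eqref{eq:equiv} gives the result. In the second case $\theta\to1$, so $\|L^{AV}\|^2\to9/8$ and, by \eqref{eq:N}, $N(L^{AV}-G)\to0$. Also $H^2|m_2(L^{AV})|\le C/(nH^3)=o((nH)^{-1/2})$. Thus \eqref{eq:b2} gives
$$b(L^{AV})=b(G)+o\big((nH)^{-1/2}+\omega(H)\big).$$
Since $b(G)\asymp\omega(H)$, we get $R(L^{AV})\sim9/(8nH)+b(G)^2$, and Proposition~\ref{prop:ise} completes the proof.
\end{proof}

The criterion $\widehat R$ sees the bias only through the second moment. Once that moment is cancelled, all remaining degrees of freedom serve to spread the kernel as widely as the span allows. The next theorem says exactly when this is the right thing to do. Its converse part uses the condition
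\begin{equation}\tag{\textbf{H}$_\omega$}\label{Hw}
\omega(\alpha\delta)\le\omega(\delta)/2\quad\text{for some $\alpha\in(0,1)$ and all small }\delta .
\end{equation}
It holds whenever $\omega(\delta)\asymp\delta^s$ as $\delta\to0$ for some $s$, in particular if $f^{(4)}\in L^2$.

\begin{theorem}\label{th:oracle}
If $nH\omega(H)^2=o_p(1)$, then
\begin{equation}\label{eq:eff}
\ISE(\hat f_{AV})=\ISE(\hat f^*)\big(1+o_p(1)\big).
\end{equation}
Conversely, under \eqref{Hw}, if $\beta=o_p(1)$ and $H=o_p(1)$, then \eqref{eq:eff} implies $nH\omega(H)^2=o_p(1)$.
\end{theorem}

\begin{proof}
The first part follows from \eqref{eq:equiv}. For the second, suppose that $\rho\ge\rho_0>0$ along a subsequence, and write $\omega=\omega(H)$. Then $nH^5\to\infty$, and Theorem~\ref{th:shape} gives $\ISE(\hat f_{AV})\sim R(G)\asymp\omega^2$. We construct a better element of $V_1$.

Let $\chi=(\chi_0*\chi_0)^2$, where $\chi_0\ne0$ is real, even, smooth and compactly supported in $(-1/2,1/2)$. Since $(\F\chi_0)^2>0$ almost everywhere, $\F\chi>0$ everywhere. The function $D=\chi^{(4)}$ is supported in $[-1,1]$, with $m_0(D)=m_2(D)=0$, so that $\langle G,D\rangle=0$. Its transform $u^4\F\chi(u)$ lies between $0$ and $C\min(1,u^4)$, and is at least $c\min(1,u^4)$ for $|u|\le1/\alpha$. By \eqref{Hw},
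$$\frac1{2\pi}\int_{|Ht|>1/\alpha}|\phi|^2\le\omega(\alpha H)^2\le\frac{\omega^2}4 .$$
Together with \eqref{eq:G}, this yields $\int(1-\F G(Ht))\,\F D(Ht)\,|\phi(t)|^2dt\ge c\,\omega^2$. Expanding the squares in $R$, we get for $s>0$
$$R(G+sD)\le R(G)-cs\,\omega^2+Cs^2(1+\rho_0^{-1})\,\omega^2 .$$
Fix $s$ small enough that $F=G+sD$ satisfies $R(F)\le R(G)-c'\omega^2$ with $c'>0$. By Proposition~\ref{prop:span}(ii) and the comment after \eqref{eq:q}, there are $L\in V_1$ with $m_2(L)=0$ and $\|L-F\|\to0$. Then \eqref{eq:N}, \eqref{eq:b2} and Proposition~\ref{prop:ise} give $\ISE(L)=R(F)+o(\omega^2)$. Hence $\limsup\ISE(\hat f^*)/\ISE(\hat f_{AV})<1$ along the subsequence, contradicting \eqref{eq:eff}.
\end{proof}

\begin{remark}
If $k$ is fixed and $h_i=O_p(n^{-1/5})$, the condition $nH\omega(H)^2=o_p(1)$ always holds. For the kernels \eqref{HK}, this gives the conclusion of Theorem 3.1 in \cite{CLR} without asking the bandwidths to approach deterministic sequences, and even if their ratios tend to one. Since \eqref{eq:equiv} is uniform, \eqref{eq:eff} also holds under any further closed constraint on the weights, imposed on both $\hat f_{AV}$ and $\hat f^*$.
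\end{remark}

We now specialize to the usual setting.

\begin{corollary}\label{cor}
Let $K$ be Gaussian and $f^{(4)}\in L^2$. Let $k=k_n\to\infty$ be deterministic, and suppose that all $n^{1/5}h_i$ lie in a fixed compact subset of $(0,\infty)$ with probability tending to one. Then $\|L^{AV}-G\|=o_p(1)$ and, with probability tending to one,
$$\ISE(\hat f_{AV})\asymp k^{-1/2}n^{-4/5}+\min\big(1,k^4n^{-8/5}\big).$$
Moreover, \eqref{eq:eff} holds if and only if $k=o(n^{8/45})$.
\end{corollary}

\begin{proof}
Here $\beta\asymp1/k$, $H\asymp k^{1/2}n^{-1/5}$ and $\omega(H)\asymp\min(1,H^4)$. The first two claims follow from Theorem~\ref{th:shape}. If $H\to0$, the last one follows from Theorem~\ref{th:oracle}, as $\rho\asymp k^{9/2}n^{-4/5}$. Along a subsequence where $H$ stays away from zero, so does $\ISE(\hat f_{AV})$. On the other hand $\ISE(\hat f^*)\le\ISE(\hat f_{h_1})=O_p(n^{-4/5})$, by \eqref{eq:equiv} applied to the single bandwidth $h_1$, so \eqref{eq:eff} fails.
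\end{proof}

Adding estimators thus improves the rate until $k\asymp n^{8/45}$, where it equals $n^{-8/9}$, the minimax rate for four derivatives. The average becomes worse than a single initial estimator when $k\gg n^{1/5}$, and it is consistent if and only if $k=o(n^{2/5})$. For comparison, the remainder $k/n$ of linear aggregation \cite{RT07} is negligible against $k^{-1/2}n^{-4/5}$ only when $k=o(n^{2/15})$, so oracle efficiency persists beyond the range that such a bound can reach. For general $p$ and $\omega(\delta)\asymp\delta^s$ with $2<s\le4$, the same proof gives the threshold $k=o(n^{p/5-p/(2s+1)})$.

This exponent vanishes as $s\to2$. In fact, under \eqref{Hf} alone, no growth of $k$ is safe. The logarithmic growth allowed in Remark 3.2 of \cite{CLR}, in the setting of compactly supported kernels, therefore does not carry over to the Gaussian kernel.

\begin{proposition}\label{prop:counter}
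Let $k_n\to\infty$, and let the bandwidths be deterministic with all $n^{1/5}h_i$ in a fixed compact subset of $(0,\infty)$. There is a density satisfying \eqref{Hf} for which, even if $\hat\gamma=\gamma$, the ratio $\ISE(\hat f_{AV})/\ISE(\hat f_{h_1})$ tends to infinity in probability along a subsequence.
\end{proposition}

\begin{proof}
Write $H=H_n$, so that $n^{1/5}H_n\to\infty$. As $\ISE(\hat f_{h_1})=O_p(n^{-4/5})$, it suffices by Theorem~\ref{th:shape} to find $f$ with $\limsup n^{2/5}\omega(H_n)=\infty$. If $H_n\not\to0$, any $f$ will do. Otherwise, choose $n_j\uparrow\infty$ with $t_j:=1/H_{n_j}\ge2$ and $n_j^{1/5}H_{n_j}\ge2^j$, and set
$$f(x)=\frac{1-\cos x}{\pi x^2}\Big(1+\sum_{j\ge1}2^{-j}t_j^{-2}\cos(t_jx)\Big).$$
The first factor is the density with characteristic function $(1-|t|)_+$. The second is positive, of class $C^2$, and bounded together with its first two derivatives. Hence $f$ is a density satisfying \eqref{Hf}. Since $\phi(t)\ge2^{-j-1}t_j^{-2}(1-|t-t_j|)_+$, we obtain $\omega(H_{n_j})\ge c\,2^{-j}H_{n_j}^2\ge c\,2^jn_j^{-2/5}$.
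\end{proof}

Our last result measures the loss of efficiency at the threshold. Let $\gamma_j=\|f^{(j)}\|^2$.

\begin{proposition}\label{prop:window}
Assume $f^{(4)}\in L^2$, $\beta=o_p(1)$ and $nH^9\to\tau\in(0,\infty)$ in probability. Set $y=\tau\gamma_4/280^2$ and $z=\tau(\gamma_4-\gamma_3^2/\gamma)/280^2$. Then, in probability,
$$nH\ISE(\hat f_{AV})\to\frac98+y\qquad\text{and}\qquad nH\ISE(\hat f^*)\to\frac98+\frac{81z}{81+128z}.$$
\end{proposition}

\begin{proof}
The first limit follows from Theorem~\ref{th:shape}, \eqref{eq:G} and $1-\F G(u)\sim u^4/280$ at $0$. For the second, $\rho$ is bounded, so $\ISE(L)\sim R(L)$ uniformly over $V_1$. By Proposition~\ref{prop:span}(i), $\F L(u)$ differs from its Taylor polynomial of degree four by at most $C\|L\|\min(u^4,u^6)$. Put $\xi=m_2(L)/(2H^2)$ and $\zeta=-35\,m_4(L)/3$. By dominated convergence, uniformly over $V_1$,
$$b(L)=H^4\big\|\xi f''-\zeta f^{(4)}/280\big\|+o(H^4)\|L\|,$$
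and therefore
$$nH\ISE(L)\sim\|L\|^2+\tau\big\|\xi f''-\zeta f^{(4)}/280\big\|^2 .$$
As $\Gamma$ is eventually invertible, $(\xi,\zeta)$ ranges over $\mathbb R^2$. The smallest value of $\|L\|^2$ given $(\xi,\zeta)$ is $m^\top\Gamma^{-1}m$, with $m=(1,2H^2\xi,-3\zeta/35)^\top$. By \eqref{eq:q}, it converges locally uniformly to the squared norm of the even quartic on $[-1,1]$ with moments $(1,0,-3\zeta/35)$. This quartic is $G+\frac{27}{16}(1-\zeta)P_4$, where $P_4$ is the Legendre polynomial, and its squared norm is $\frac98+\frac{81}{128}(1-\zeta)^2$.

The functions $f''$ and $f^{(4)}$ are linearly independent, because $\phi$ does not vanish near $0$. The minimizers $(\xi,\zeta)$ thus stay bounded, and the minima converge. Minimizing first in $\xi$, with $\langle f'',f^{(4)}\rangle=-\gamma_3$, leaves $\frac98+\frac{81}{128}(1-\zeta)^2+z\zeta^2$, whose minimum is the stated limit.
\end{proof}

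\section{Numerical illustration}\label{sec:num}

We compare Theorem~\ref{th:shape} with an exact computation in the most degenerate case, where $K$ is Gaussian, $k\ge2$ is fixed and $h_i/h\to1$ for all $i$. Then $H\sim2\sqrt k\,h$. Take $h$ as the unit of length. By divided differences, the span of the $K_{h_i}$ converges to that of the orthonormal Hermite functions $e_0,e_2,\dots,e_{2k-2}$, the space containing the Gaussian-based kernels of \cite{WS90}. With $d_j=\binom{2j}j4^{-j}$, we have $m_0(e_{2j})^2=2\sqrt\pi\,d_j$ and $m_2(e_{2j})=(4j+1)m_0(e_{2j})$. The smallest squared norm of a kernel in this space with $m_0=1$ and $m_2=m$ is therefore
$$\frac1{S_k}\Big(1+\frac{(m-\mu_k)^2}{v_k}\Big),$$
where $S_k=2\sqrt\pi\sum_{j<k}d_j$, and $\mu_k$, $v_k$ are the mean and variance of $4j+1$ under weights proportional to $d_j$, $j<k$. Explicitly,
$$S_k=4\sqrt\pi\,kd_k,\qquad\mu_k=\frac{4k-1}3,\qquad v_k=\frac{32(k-1)(2k+1)}{45}.$$
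Taking $m=0$ and multiplying by $2\sqrt k$ gives the smallest $\|L\|^2$ among fourth-order kernels in $V_1$, to be compared with $\|G\|^2=9/8$.

Now let $h=(2\sqrt\pi\gamma n)^{-1/5}$ be the asymptotically optimal bandwidth. Minimizing $\widehat R$ over $m$ and using \eqref{eq:equiv}, we find that in probability
\begin{equation}\label{eq:exact}
\frac{\ISE(\hat f_{AV})}{\ISE(\hat f_h)}\to\frac{8\sqrt\pi}5\Big(\frac1{S_k}+\frac{\mu_k^2}{S_kv_k+8\sqrt\pi}\Big).
\end{equation}
For large $k$, Theorem~\ref{th:shape} approximates this ratio by $(4+5\theta)\sqrt\pi/(10\sqrt k)$.

\begin{table}[H]
\centering
\begin{tabular}{|l|ccccc|}
\hline
$k$ & 2 & 3 & 4 & 10 & 20\\
\hline
Smallest $\|L\|^2$ with $m_2(L)=0$ & 1.346 & 1.225 & 1.187 & 1.143 & 1.133\\
Error ratio \eqref{eq:exact} & 1.000 & 0.901 & 0.800 & 0.510 & 0.359\\
Approximation by Theorem~\ref{th:shape} & 0.936 & 0.850 & 0.766 & 0.502 & 0.356\\
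\hline
\end{tabular}
\caption{Values of the above formulas for $k$ coalescing Gaussian bandwidths. The first row tends to $1.125$.}
\label{table}
\end{table}

In Table~\ref{table}, the approximation is within $7\%$ of the exact ratio from $k=2$ on, and within $2\%$ at $k=10$. The table also shows that selectors aiming at the same bandwidth, which were left out of the simulations in \cite{CLR}, are not asymptotically redundant. Two of them bring no gain, but three reduce the error by $10\%$ and four by $20\%$. These statements concern the exact minimizer of the criterion. Nearly equal bandwidths lead to very large weights, so the minimization should be carried out in an orthonormal basis of $V$.

\end{document}
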